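\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}
\sloppy
\allowdisplaybreaks[1]

\title{Secure Distributed Storage With Recovery From All Servers: A Short Proof of the Rate-Privacy Trade-Off}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A uniformly distributed file of $n$ bits is encoded into $T$ shares of equal size, so that (i) the $T$ shares together determine the file, and (ii) any $T-1$ of them reveal at most a fraction $\alpha$ of it. Chou and Kliewer found the asymptotically optimal share size and encoder randomness, and attained both for rational $\alpha$ with an XOR-based scheme. We give a short proof of this result. A single string is formed whose parities along the residue classes modulo $n$ are the bits of the file, and it is cut into $T$ consecutive blocks. Privacy holds because a block meets each residue class at most once. The proof has no case distinction and no divisibility condition, and it applies to every real $\alpha\in[0,1]$ and every file length.
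\end{abstract}

\section{Introduction}
When a file is stored with a perfect threshold secret sharing scheme \cite{shamir,blakley}, every server needs as much space as the file itself. Ramp schemes \cite{blakleymeadows,yamamoto} and more general non-perfect schemes \cite{farras,yoshida} save space by letting some information leak. Chou and Kliewer \cite{ck20} quantified the saving when the file is recovered from all $T$ servers and any $T-1$ of them may learn a fraction $\alpha<1-1/T$ of it. Per bit of the file, each server must store $1-\alpha$ bits and the encoder must draw $T(1-\alpha)-1$ random bits. Their main theorem is that, for rational $\alpha$, both bounds are asymptotically attained using only XOR operations.

We know of two proofs of achievability. The one in \cite{ck20} places unencrypted parts, keys, and encrypted parts on the servers by means of five algorithms, and checks privacy in six subcases. The second, also due to Chou and Kliewer \cite[Sec.~IV]{ck24}, covers general thresholds, and its result serves as a building block in \cite{keshvari}. It uses a method from uniform secret sharing, see \cite{farras,yoshida}: the file is cut in two, and each piece is encoded with its own ramp scheme. In the present setting, this can be made elementary. A fraction $\alpha T/(T-1)$ of the file is spread evenly over the servers in the clear, and the rest is written as the XOR of $T$ random shares. This is the simplest earlier argument that we know. It requires choosing and rounding the cut, analyzing two schemes, adding their leakages and costs, and treating $\alpha\geq 1-1/T$ separately.

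We show that the file need not be cut at all. As an illustration, take the parameters of the opening example of \cite{ck20}, namely $T=3$ and $\alpha=1/4$, with four file bits $F_1,\dots,F_4$. Draw nine bits $X_1,\dots,X_9$ uniformly subject to
\begin{align*}
F_1&=X_1\oplus X_5\oplus X_9, & F_2&=X_2\oplus X_6,\\
F_3&=X_3\oplus X_7, & F_4&=X_4\oplus X_8,
\end{align*}
and store $(X_1,X_2,X_3)$, $(X_4,X_5,X_6)$, and $(X_7,X_8,X_9)$ in the three servers. The three bits of a server occur in three different equations. Without that server, three bits of the file remain hidden and only one leaks.

Our contribution is the observation that this rule is optimal for all parameters. The scheme is defined by one equation, and its privacy rests on one fact: at most $n$ consecutive integers are distinct modulo $n$. No secret sharing scheme or composition result is invoked. The last step of the proof also replaces the six subcases of \cite{ck20} by a single count, so we recover the theorem for the original scheme as well.

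The ingredients are classical. Storing a message as the syndrome of a random word is the coset coding of Wyner and Ozarow \cite{wyner,ozarow}. Our code is the interleaved single-parity-check code, a standard protection against bursts of erasures, and the placement of the shares is analogous to McNaughton's wrap-around rule in scheduling \cite{mcnaughton}. Bounding leakage by recovering the encoder's randomness from the message and the adversary's view goes back to \cite{wyner}, and is used for storage in \cite{shah,rawat}. To our knowledge, this code has not previously been applied to the present trade-off. The converse arguments are those of \cite{ck20} and are included for completeness.

Section~\ref{secs} recalls the model, Section~\ref{secres} lists the results, Section~\ref{seccs} describes the scheme, and Section~\ref{secconcl} concludes. The proofs are in the appendices. The new achievability proof consists of Section~\ref{seccs} and Appendix~\ref{app3}.

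\section{Problem statement}\label{secs}
Notation: For integers $a,b$, let $\llbracket a,b\rrbracket$ be the set of integers $i$ with $a\leq i\leq b$. We write $[x]^+\triangleq\max(0,x)$, and $\oplus$ for XOR. Entropies are in bits.

The model is that of \cite{ck20}. The servers are indexed by $\mathcal{T}\triangleq\llbracket 1,T\rrbracket$, where $T\geq2$ is fixed. The file $F=(F_1,\dots,F_n)$ is uniform on $\{0,1\}^n$, so that $H(F)=n$.

\begin{defn}
Let $\lambda$ and $\rho$ be nonnegative integers, and let $R$ be uniform on $\{0,1\}^\rho$ and independent of $F$. A $(\lambda,\rho)$ coding scheme is a pair of maps:
\begin{itemize}
\item an encoder, which maps $(F,R)$ to shares $M_1,\dots,M_T\in\{0,1\}^\lambda$, one for each server;
\item a decoder, which maps the $T$ shares to an estimate of $F$.
\end{itemize}
\end{defn}

For $\mathcal{S}\subseteq\mathcal{T}$, write $M_{\mathcal{S}}\triangleq(M_t)_{t\in\mathcal{S}}$. For $t\in\mathcal{T}$, write $\mathcal{S}_t\triangleq\mathcal{T}\setminus\{t\}$. Every proper subset of $\mathcal{T}$ lies in some $\mathcal{S}_t$, so the \emph{leakage} of a scheme is
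\begin{align*}
L\triangleq\max_{\mathcal{S}\subsetneq\mathcal{T}}I(F;M_{\mathcal{S}})=\max_{t\in\mathcal{T}}I(F;M_{\mathcal{S}_t}).
\end{align*}

\begin{defn}
Let $\alpha\in[0,1]$. A family of coding schemes, one for each $n$, is $\alpha$-private if
\begin{align}
H(F|M_{\mathcal{T}})&=0\ \text{ for all } n, &&\text{(Decodability)}\label{eqdec}\\
\limsup_{n\to\infty}L/n&\leq\alpha. &&\text{(Privacy)}\label{eqpriv}
\end{align}
\end{defn}

The goal is to make $\lambda$ and $\rho$ as small as possible. The results of \cite{ck20} focus on $\alpha<1-1/T$, in which case the quantity $\max(1-\alpha,1/T)$ below equals $1-\alpha$.

\section{Main results}\label{secres}

\begin{thm}[Lower bound on storage, after \cite{ck20}]\label{th1}
Every decodable $(\lambda,\rho)$ coding scheme has $\lambda\geq\max(n-L,n/T)$. Hence, every $\alpha$-private family satisfies
\begin{align*}
\liminf_{n\to\infty}\frac{\lambda}{n}\geq\max(1-\alpha,1/T).
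\end{align*}
\end{thm}

\begin{thm}[Lower bound on randomness, after \cite{ck20}]\label{th2}
Every decodable $(\lambda,\rho)$ coding scheme has $\rho\geq[T(n-L)-n]^+$. Hence, every $\alpha$-private family satisfies
\begin{align*}
\liminf_{n\to\infty}\frac{\rho}{n}\geq[T(1-\alpha)-1]^+.
\end{align*}
\end{thm}

\begin{thm}[Achievability]\label{th3}
Let $\alpha\in[0,1]$ be real. For every $n\geq1$, the $(\lambda,\rho)$ coding scheme of Section~\ref{seccs} is decodable and has leakage
\begin{align*}
L\leq n-\lambda\leq\alpha n.
\end{align*}
Its encoder and its decoder each consist of $\rho$ XORs of two bits. These schemes form an $\alpha$-private family with
\begin{align}
\lim_{n\to\infty}\frac{\lambda}{n}&=\max(1-\alpha,1/T),\label{eqL}\\
\lim_{n\to\infty}\frac{\rho}{n}&=[T(1-\alpha)-1]^+.\label{eqR}
\end{align}
\end{thm}

\begin{rem}
Theorem~\ref{th1} then forces $L=n-\lambda$. As $\rho=T\lambda-n$ in our scheme, it meets the finite-length bounds of Theorems~\ref{th1} and~\ref{th2} with equality for every $n$.
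\end{rem}

Theorems~\ref{th1}--\ref{th3} establish the trade-off and its achievability with XORs. Since \cite[Th.~3]{ck20} is worded as a statement about the particular scheme of that paper, we also prove it in that form. This is not needed for the theorems above.

\begin{prop}[The scheme of Chou and Kliewer]\label{prop1}
For rational $\alpha$ with $0\leq\alpha<1-1/T$, the scheme of \cite[Sec.~IV]{ck20}, as recalled in Appendix~\ref{app4}, is $\alpha$-private and satisfies \eqref{eqL} and~\eqref{eqR}.
\end{prop}

\section{Coding scheme}\label{seccs}

\subsection{Preliminaries}
Given $\alpha\in[0,1]$ and $n\geq1$, set
\begin{align}\label{eqpar}
\lambda\triangleq\lceil n\max(1-\alpha,1/T)\rceil,\qquad \rho\triangleq T\lambda-n.
\end{align}
Then $(1-\alpha)n\leq\lambda\leq n$ and $\rho\geq0$.

\subsection{Coding Scheme}
\noindent\textbf{Step 1}. Form the string $X=(X_1,\dots,X_{T\lambda})$ whose last $\rho$ bits are $R$, and whose first $n$ bits are chosen so that
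\begin{align}\label{eqcode}
F_j=X_j\oplus X_{j+n}\oplus X_{j+2n}\oplus\cdots,\quad j\in\llbracket1,n\rrbracket,
\end{align}
where only indices up to $T\lambda$ are included. Explicitly, $X_j\triangleq F_j\oplus R_j\oplus R_{j+n}\oplus\cdots$, with indices of $R$ up to $\rho$.

\noindent\textbf{Step 2}. Cut $X$ into $T$ consecutive blocks of length $\lambda$:
\begin{align*}
M_t\triangleq(X_{(t-1)\lambda+1},\dots,X_{t\lambda}),\quad t\in\mathcal{T}.
\end{align*}

The decoder evaluates \eqref{eqcode}.

\subsection{Examples}
\begin{ex}[$T=3$, $\alpha=\frac{3}{10}$, $n=10$]
Here $(\lambda,\rho)=(7,11)$. Write $X$ in rows of length $n$, so that $F_j$ is the parity of Column~$j$. The array below shows which server holds each bit.
\begin{align*}
\setlength{\arraycolsep}{4pt}
\begin{array}{cccccccccc}
1&1&1&1&1&1&1&2&2&2\\
2&2&2&2&3&3&3&3&3&3\\
3&&&&&&&&&\\ \hline
F_1&F_2&F_3&F_4&F_5&F_6&F_7&F_8&F_9&F_{10}
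\end{array}
\end{align*}
Each server occupies seven different columns. For instance, Servers 1 and 3 together learn only $(F_5,F_6,F_7)$.
\end{ex}

\begin{ex}[$T=5$, $\alpha=\frac{7}{11}$, $n=11$]
Here $(\lambda,\rho)=(4,9)$, and the shares are the five blocks of length four of
\begin{align*}
(F_1\oplus R_1,\dots,F_9\oplus R_9,F_{10},F_{11},R_1,\dots,R_9).
\end{align*}
In comparison, the two-piece scheme described in the introduction, with $a$ clear bits per server, leaks $(T-1)a$ bits and has shares of $n-(T-1)a$ bits. At this file length, $L\leq7$ forces $a\leq1$, and thus shares of at least seven bits.
\end{ex}

\section{Concluding remarks}\label{secconcl}
For a uniform file, equal share sizes, and recovery from all $T$ servers, coset coding with an interleaved parity check attains the optimal storage and the optimal randomness with XORs alone. The analysis uses only that a share, being no longer than the file, enters each parity equation at most once. We have not treated recovery from fewer than $T$ servers, for which we refer to \cite{ck24}.

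\appendices

\section{Proof of Theorem \ref{th1}}
For $t\in\mathcal{T}$, we have
\begin{align}\label{eqconv}
n-L\stackrel{(a)}{\leq}H(F|M_{\mathcal{S}_t})\stackrel{(b)}{\leq}H(M_t|M_{\mathcal{S}_t})\leq\lambda,
\end{align}
where $(a)$ follows from the definition of $L$, and $(b)$ holds because $F$ is a function of $(M_t,M_{\mathcal{S}_t})$ by \eqref{eqdec}. For the same reason, $n\leq H(M_{\mathcal{T}})\leq T\lambda$. Dividing by $n$ and using \eqref{eqpriv} gives the asymptotic bound.

\section{Proof of Theorem \ref{th2}}
We have
\begin{align*}
T(n-L)\stackrel{(a)}{\leq}\sum_{t\in\mathcal{T}}H(M_t|M_{\mathcal{S}_t})\stackrel{(b)}{\leq}H(M_{\mathcal{T}})\stackrel{(c)}{\leq}n+\rho,
\end{align*}
where $(a)$ follows from \eqref{eqconv}, $(b)$ follows from the chain rule and $H(M_t|M_{\mathcal{S}_t})\leq H(M_t|M_1,\dots,M_{t-1})$, and $(c)$ holds because the shares are computed from the $n+\rho$ bits $(F,R)$. Together with $\rho\geq0$ and \eqref{eqpriv}, this gives both claims.

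\section{Proof of Theorem \ref{th3}}\label{app3}
The limits \eqref{eqL} and \eqref{eqR} follow from \eqref{eqpar}. Each bit of $R$ occurs in exactly one of the equations \eqref{eqcode}, so encoding and decoding take $\rho$ XORs each.

\emph{Decodability}: This is \eqref{eqcode}.

\emph{Privacy}: Fix $t\in\mathcal{T}$. The share $M_t$ occupies $\lambda\leq n$ consecutive positions of $X$, and these are distinct modulo $n$. Given $F$ and $M_{\mathcal{S}_t}$, each bit of $M_t$ is therefore the only unknown in its equation \eqref{eqcode}. Hence $(F,M_{\mathcal{S}_t})$ determines $X$, and in particular $R$. It follows that
\begin{align}
I(F;M_{\mathcal{S}_t})&=H(M_{\mathcal{S}_t})-H(M_{\mathcal{S}_t}|F)\nonumber\\
&\stackrel{(a)}{=}H(M_{\mathcal{S}_t})-H(R|F)\nonumber\\
&\stackrel{(b)}{\leq}(T-1)\lambda-\rho,\label{eqleak}
\end{align}
where $(a)$ holds because, given $F$, each of $M_{\mathcal{S}_t}$ and $R$ determines the other, and $(b)$ holds because $M_{\mathcal{S}_t}$ has $(T-1)\lambda$ bits and $R$ is uniform and independent of $F$. By \eqref{eqpar}, the right-hand side equals $n-\lambda\leq\alpha n$.

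\section{Proof of Proposition \ref{prop1}}\label{app4}
\emph{The scheme of \cite{ck20}}: Write $\alpha=l/k$ in lowest terms. The file is padded with $\beta<k$ zeros and cut into $k$ parts of $m\triangleq(n+\beta)/k$ bits. The sequence $R$ consists of $N\triangleq T(k-l)-k$ keys of $m$ bits. By Euclidean division, write $l=q(T-1)+r$ and $N=uT+v$. Server $t$ has $k-l$ slots of $m$ bits, which hold
\begin{itemize}
\item $p_t\triangleq q+\mathbf{1}\{t\leq r\}$ unencrypted parts,
\item $c_t\triangleq u+\mathbf{1}\{t>T-v\}$ keys,
\item $e_t\triangleq k-l-p_t-c_t$ encrypted parts.
\end{itemize}
Every key and every part, encrypted or not, is assigned to exactly one slot. The encrypted parts are formed one after another. Each is the XOR of its part of the file with one unused key from every other server that still has one.\footnote{We read the pseudocode of \cite{ck20} (arXiv version) as its worked examples do. A key counts as used only when an encrypted part is actually formed with it, so Line~13 of Algorithm~4 is skipped when $z=\emptyset$. We also read $k-l$ for $l-k$ in Algorithms~2 and~3, and $r-T+v$ for $r-T-v$ in Algorithm~5. The order of the parts and keys plays no role in our proof.}

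This is well defined. The integers $e_t$ differ by at most one, because the sets $\{t\leq r\}$ and $\{t>T-v\}$ are disjoint or cover $\mathcal{T}$. Their sum is $k-l-q\geq k-lT/(T-1)>0$, so none is negative.

The sizes $\lambda=(k-l)m$ and $\rho=Nm$ give \eqref{eqL} and \eqref{eqR}.

\emph{Decodability}: The $T$ shares contain every key, so every part can be read or decrypted.

\emph{Privacy}: Fix $t\in\mathcal{T}$. The servers in $\mathcal{S}_t$ hold $k-p_t-e_t=l+c_t$ parts of the file. At most $q(T-1)+r=l$ of these are unencrypted, so at least $c_t$ are encrypted. Each of the latter uses a key of Server $t$ as long as one remains. Hence every key of Server $t$ occurs in an encrypted part held in $\mathcal{S}_t$, all of whose other keys are also held in $\mathcal{S}_t$. Thus $(F,M_{\mathcal{S}_t})$ determines $R$. This is the only property of the scheme used in \eqref{eqleak}, so
\begin{align*}
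I(F;M_{\mathcal{S}_t})\leq(T-1)\lambda-\rho=lm=\alpha(n+\beta),
\end{align*}
which implies \eqref{eqpriv}.

\end{document}
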